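# On Sampling from a Prescribed Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a product prior on $[0,1]^n$ whose log-marginals are efficiently computable and polynomially Lipschitz. When can it be sampled and integrated efficiently on every convex body? Huang and Kannan constructed particular hard priors whose deviation from log-concavity is slightly above $\log n$. We prove a lower bound for *every* such prior. If the deviations of the marginals, each capped at $\log n$, sum to $\omega(\log^2 n)$, then both problems are hard. This holds unconditionally in the membership oracle model, and under the randomized Exponential Time Hypothesis for explicit polytopes.

The threshold $\log^2 n$ is optimal. We show this with an algorithm whose running time is exponential in a *mean* deviation from log-concavity and polynomial in the input size and the inverse error. For marginals with a bounded number of log-concave pieces, our bounds match for each individual prior, up to a constant in the exponent and a polynomial factor.

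**Keywords:** sampling, log-concavity, lower bounds

## 1 Introduction

Suppose a laboratory owns $n$ instruments and has calibrated the error distribution of each. Every new experiment supplies linear constraints on the errors, and the laboratory wants to sample the errors subject to these constraints. The constraints change from day to day, but the prior does not. A theorem saying that *some* prior is hard does not tell the laboratory whether its own prior is hard.

Huang and Kannan [11] asked for a necessary and sufficient condition on a prior for constrained sampling to be efficient. They studied the worst case over all priors with a given deviation from log-concavity. We study the question for a prescribed product prior, so that a reduction may choose only the constraints.

**Model and definitions.** A *prior* is a function $F(x)=\exp\sum_{i=1}^n f_i(x_i)$ on $[0,1]^n$, not necessarily normalized. In asymptotic statements there is one such function for each $n$. We always assume that a single algorithm evaluates the $f_i$ to any requested number of bits in polynomial time.

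The prior *has $k$ pieces* if, for each $i$, the interval $[0,1]$ splits into at most $k$ intervals on which $f_i$ is concave, with rational endpoints computable in polynomial time. Logarithms are natural.

**Lipschitz condition.** We always assume that each $f_i$ is $\alpha$-Lipschitz and bounded by $\alpha$ in absolute value, for an integer $1\le\alpha\le n^{O(1)}$.

**Log-concavity.** Let $g_i$ be the least concave majorant of $f_i$, and let $\psi_i=g_i-f_i$. The *deviation* and the *mean deviation* of $f_i$ are

$$\beta_i=\max\psi_i,\qquad \eta_i=\sup_{a<b}\left(\frac{f_i(a)+f_i(b)}2-\frac1{b-a}\int_a^b f_i\right).$$

The first measures how far $f_i$ can lie below a chord at one point, and the second how far it can lie below a chord on average. Thus $0\le\eta_i\le\beta_i$. Put

$$\beta=\sum_i\beta_i,\qquad B=\sum_i\min(\beta_i,\log n),\qquad \eta=\sum_i\eta_i,\qquad \kappa=\sum_i\min(\eta_i,1).$$

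The deviation of $F$ in the sense of [3, 11] lies between $\beta/2$ and $\beta$. The lower estimate follows from (4) below.

**Problem statement.** The input is $\epsilon>0$ and a convex body $K\subseteq[0,1]^n$. The body is given either by rational linear inequalities, or by a membership oracle together with a ball inside $K$. The input size is $n$ plus the bit length of the inequalities or of the ball.

- SAMPLE: output a point whose law is within total variation distance $\epsilon$ of $F$ conditioned on $K$.
- INTEGRATION: estimate $\int_K F$ within a factor $1+\epsilon$, with probability at least $3/4$.

All our lower bounds hold for $\epsilon=1/2$, and hence also for the stricter, pointwise sampling error of [11]. Our algorithms are polynomial in $1/\epsilon$. By *randomized ETH* we mean that 3SAT on $m$ variables has no randomized $2^{o(m)}$-time algorithm.

**Related work.** Applegate and Kannan [3] gave a polynomial-time algorithm for deviation $O(\log n)$. Improving on Koutis [12], Huang and Kannan [11] showed that this is optimal for correlated priors under ETH. For product priors they gave a randomized construction with deviation $\omega(\log n\log\log n)$, and asked for a deterministic one with deviation $\omega(\log n)$. Later lower bounds for non-log-concave sampling, such as [4, 10], also choose the hard distribution.

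We take from [11] the idea of combining clause inequalities with a code that spreads fractional values. Our way of doing so uses product codes and local constraints in the spirit of LP decoding [7].

The mean deviation is the error in one side of the Hermite–Hadamard inequality. Nikodem, Riedel and Sahoo [16] showed that this error does not control the distance to a concave function. We show that it does control the lower oscillation of $\psi_i$, a notion due to Coifman and Rochberg [6].

Our algorithm then needs a dimension-free reverse Hölder inequality. The principle that such inequalities follow from estimates on line segments is known [5, 8, 15]. For the particular prior of Corollary 1, the inequality with an unspecified constant already follows from Carbery and Wright [5].

**Our results.** Under the standing assumptions we prove the following. Here "hard" means that superpolynomially many membership queries are needed, and that, under randomized ETH, there is no polynomial-time algorithm for explicit polytopes.

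1. Every prior with $B=\omega(\log^2 n)$ is hard. In particular, every i.i.d. prior with deviation $\omega(\log^2 n)$ is hard. (Section 3.1)
2. Both problems can be solved in time $e^{4\eta}$ times a polynomial. Consequently, some i.i.d. priors with deviation $\Theta(\log^2 n)$ are easy on every convex body, and the first result is tight. (Section 3.2)
3. For every prior with a bounded number of pieces, the query complexity is $2^{\Theta(\kappa)}$ up to polynomial factors. Such a prior is easy if $\kappa=O(\log n)$ and hard if $\kappa=\omega(\log n)$. A special case gives the deterministic construction requested in [11]. (Section 3.3)

## 2 Warm-up: Nearly Discrete Case

We first treat variables that behave almost like bits. We make no attempt to optimize constants. Fix $\gamma=10^{-3}$ and $\zeta=2^{-2000}$. A probability measure on $[0,1]$ is a *near-bit* if it gives mass at least $1/8$ to each of $[0,\gamma]$ and $[1-\gamma,1]$, and mass at most $\zeta$ to $(\gamma,1-\gamma)$.

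Write $\{t\}=\min(t,1-t)$. The *fractional part* of the cube and the *corner* at $c\in\{0,1\}^d$ are

$$\mathcal F=\Big\{t\in[0,1]^d:\sum_j\{t_j\}\ge3\gamma d\Big\},\qquad \mathcal I_c=\{t\in[0,1]^d:\|t-c\|_\infty\le\gamma\}.$$

For $\sigma\in\{0,1\}^d$, the functions $|t_j-\sigma_j|$ and $\|t-\sigma\|_1$ are affine on the cube. Since $\sum_j\{t_j\}=\min_\sigma\|t-\sigma\|_1$, the set $\mathcal F$ is a polytope.

**Lemma 1.** *If $M$ is a product of $d$ near-bits, then $M(\mathcal F)\le2^{-7d}$, and $M(\mathcal I_c)\ge2^{-3d}$ for every $c$.*

*Proof.* A point of $\mathcal F$ has at least $4\gamma d$ coordinates in $(\gamma,1-\gamma)$. A union bound gives $M(\mathcal F)\le2^d\zeta^{4\gamma d}=2^{-7d}$. The second bound is immediate. ∎

So a single corner outweighs the whole fractional part. The next two lemmas make corners hard to find.

**Lemma 2.** *Given a 3SAT instance on $m$ variables, put $d=36\lceil\sqrt m\rceil^2$. In deterministic time $2^{O(\sqrt m)}$ one can list inequalities defining a polytope $P$, with $[\frac14,\frac34]^d\subseteq P\subseteq[0,1]^d$, such that:*

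*(a) if the instance is satisfiable, then $P$ contains a corner;*

*(b) rounding $m$ designated coordinates of any point of $P\setminus\mathcal F$ gives a satisfying assignment.*

*Proof.* Let $q=\lceil\sqrt m\rceil$ and $\ell=6q$. A Hamming ball of radius $\ell/4$ has at most $2^{0.82\ell}$ points, and $q+0.82\ell<\ell$. Hence the greedy Gilbert–Varshamov construction gives a binary linear code $C$ of length $\ell$, dimension $q$ and distance at least $\ell/4$. After permuting coordinates, it has a generator matrix $\Gamma$ whose first $q$ columns form the identity. For each $\sigma\in\{0,1\}^\ell$, fix a nearest codeword $\hat\sigma$.

View $t\in[0,1]^d$ as an $\ell\times\ell$ matrix. On each row and each column $y$, impose

$$|y_j-\hat\sigma_j|\le\gamma+\frac8\ell\|y-\sigma\|_1\qquad\text{for all }\sigma\in\{0,1\}^\ell\text{ and }j\le\ell.\tag{1}$$

Identify the variables of the instance with $m$ entries of the upper left $q\times q$ block. For each clause impose $L_1+L_2+L_3\ge3/4$, where each literal $L_s$ stands for an entry or for one minus an entry. All these inequalities hold on $[\frac14,\frac34]^d$.

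(a) Place a satisfying assignment in a $q\times q$ binary matrix $X$, and let $c=\Gamma^{\mathsf T}X\Gamma$ over $\mathbb F_2$. The rows and columns of $c$ are codewords, and its upper left block is $X$. So the clause inequalities hold on $\mathcal I_c$.

To check (1), let $y$ be within $\gamma$ of a codeword $c'$ in every coordinate. If $\hat\sigma=c'$, the left side is at most $\gamma$. Otherwise $\sigma$ differs from $c'$ in at least $\ell/8$ places, and the right side is at least $\gamma+(1-\gamma)=1$.

(b) Take $\sigma$ in (1) to be the rounding of $y$. This gives $\{y_j\}\le\gamma+\frac8\ell\sum_s\{y_s\}$. Apply this first to row $a$, and then to each column. For $t\in P\setminus\mathcal F$ we obtain

$$\{t_{ab}\}\le9\gamma+\frac{64}d\sum_{a',b'}\{t_{a'b'}\}<201\gamma<\frac14.$$

Every clause has a literal of value at least $1/4$. That literal therefore has value above $3/4$ and is rounded to true. ∎

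**Lemma 3.** *For every $d$ there are polytopes $P_c\subseteq[0,1]^d$, indexed by $c\in\{0,1\}^d$, with $P_c\supseteq\mathcal F\cup\mathcal I_c$ and the following property. For each fixed $t$ and uniformly random $c$, we have $\Pr[t\in P_c\setminus\mathcal F]\le2^{-0.9d}$.*

*Proof.* Impose $\|t-\sigma\|_1\ge3\gamma d$ for all vertices $\sigma$ with $\|\sigma-c\|_1\ge4\gamma d$. These inequalities hold on $\mathcal F$, and on $\mathcal I_c$ by the triangle inequality. If $t\in P_c\setminus\mathcal F$, then $c$ is within Hamming distance $4\gamma d$ of the rounding of $t$. There are at most $2^{0.1d}$ such vertices $c$. ∎

## 3 Continuous Case

**High-level sketch.** We use linear constraints to make a group of coordinates move together along a line. If the density on this line has a sufficiently deep well, then some segment of the line carries a near-bit. The lower bounds then reduce to counting how many wells a prior can supply.

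**Tables.** In time $\mathrm{poly}(n,1/\xi)$, each $f_i$ can be approximated within $\xi$ by a piecewise linear, $2\alpha$-Lipschitz function with rational data. If the prior has $k$ pieces, we include their endpoints in the grid and take the concave majorant of the tabulated values on each piece. The table then has $k$ pieces too.

Passing to tables changes each $\beta_i$ and $\eta_i$ by at most $2\xi$. In the lower bounds we take $\xi=1/(4n)$, so $B$ and $\kappa$ change by at most $1/2$. In those proofs $f_i$ denotes the table and $\alpha$ its Lipschitz bound, while $F$ remains the true prior.

**Wells.** Put $Q=2/\zeta$ and $A=(1/\gamma+2)\log Q+1$. Let $G\subseteq[n]$, and for each $i\in G$ let $x_i:[-1,1]\to[0,1]$ be a rational affine map. Define

$$H(t)=\sum_{i\in G}f_i(x_i(t)),\qquad d\mu=e^{H(t)}dt.$$

These data, together with rationals $p\in[-\frac12,\frac12]$ and $\delta\in(0,\frac12]$, form a *well on $G$* if

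$$\min\big(\mu[-1,p],\ \mu[p,1]\big)\ge\delta^{-A}\,\mu[p-\delta,p+\delta].\tag{2}$$

A constant $H$ violates (2), so in a well some map $x_i$ is nonconstant.

**Lemma 4.** *Given a well, one can find in polynomial time an interval $J$ such that $\mu$, conditioned on $J$ and rescaled to $[0,1]$, is a near-bit.*

*Proof.* Since $H$ is $n\alpha$-Lipschitz, we can compute a measure $\tilde\mu$ with a rational step density and $\mu/2\le\tilde\mu\le\mu$. Let $y=\tilde\mu[p-\delta,p+\delta]$ and $S=\lceil\gamma^{-1}\log(1/\delta)\rceil$. The choice of $A$ gives $Q^S\le\delta^{-A}/2$.

By (2), for each $0\le s\le S$ there is an interval $J_s\ni p$ with $\tilde\mu$-mass exactly $Q^sy$ on each side of $p$. These intervals are nested, and their lengths lie in $[2\delta,2]$. Since $(1-\gamma)^S\le\delta$, some $s<S$ satisfies $|J_s|\ge(1-\gamma)|J_{s+1}|$.

Take $J=J_{s+1}$. Each of the two components of $J\setminus J_s$ has length at most $\gamma|J|$ and carries at least a quarter of $\tilde\mu(J)$. The interval $J_s$ carries a fraction $1/Q$. Passing from $\tilde\mu$ to $\mu$ changes these fractions by a factor of at most 2. ∎

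**Proposition 1.** *Suppose that $d(n)$ wells on disjoint groups can be constructed in deterministic polynomial time. Then the following hold for both SAMPLE and INTEGRATION.*

*(a) If $d(n)$ exceeds an absolute constant, at least $2^{d(n)/2}$ membership queries are needed.*

*(b) If $d(n)=\omega(\log n)$ and randomized ETH holds, there is no polynomial-time algorithm, even for explicit polytopes with $\mathrm{poly}(n)$ facets. The reduction constructs its instances deterministically.*

*Proof.* Take $d$ of the wells and apply Lemma 4. After rescaling, the maps of the $j$th group are $a_i+b_it_j$ with $t_j\in[0,1]$. The corresponding measure $e^{H_j(t_j)}dt_j$ is proportional to a near-bit. Let $M$ be the product of these near-bits.

In each group choose a leader $i$ with $b_i\ne0$, and set $x_i=a_i+b_it_j$. For every other coordinate set

$$x_i=(1-\tau)(a_i+b_it_j)+\tau s_i,\qquad s_i\in[0,1],\quad\tau=\frac1{4n\alpha},$$

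with $a_i=b_i=0$ if $i$ belongs to no group. This defines an invertible affine map $\Phi:(t,s)\mapsto x$ that sends the unit cube into itself. For $E\subseteq[0,1]^d$, write $K(E)=\Phi(E\times[0,1]^{n-d})$.

The tables and the $\tau$-perturbation each change $\log F$ by at most $1/4$. Hence

$$\tfrac12Z\,M(E)\le\int_{K(E)}F\le2Z\,M(E).\tag{3}$$

Here $Z$ is the product of $|\det\Phi|$, the integrals $\int_0^1e^{H_j}$, and the values $e^{f_i(0)}$ of the unused coordinates. It can be computed within a factor 2 in polynomial time.

(a) Let $d=d(n)$. Run the algorithm, with the same random bits, on $K(\mathcal F)$ and on $K(P_c)$ for a random $c$. In both runs supply the same ball inside $K([\frac14,\frac34]^d)$. Count the output of a sampler as one more query.

Suppose the algorithm makes at most $2^{d/2}$ queries. By Lemma 3, with probability at least $1-(2^{d/2}+1)2^{-0.9d}$, no query of the first run lies in $K(P_c\setminus\mathcal F)$. In that event the two runs coincide.

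However, by Lemma 1 and (3), the two integrals differ by a factor of at least $2^{4d-2}$. Moreover, $K(P_c\setminus\mathcal F)$ carries all but a fraction $2^{2-4d}$ of the mass of $K(P_c)$. For large $d$, the algorithm therefore solves neither problem.

(b) Given a 3SAT instance on $m$ variables, take $d$ and $P$ from Lemma 2. Find the first $n\ge2^{\lceil\sqrt m\rceil}$ with $d(n)\ge d$. Since $d=O(m)$ and $d(n)=\omega(\log n)$, we have $n=2^{o(m)}$. The polytope $K(P)$ has nonempty interior and a description of size $\mathrm{poly}(n)$.

If the instance is unsatisfiable, then $P\subseteq\mathcal F$, and the integral over $K(P)$ is at most $2^{1-7d}Z$. If it is satisfiable, the integral is at least $2^{-1-3d}Z$. In the latter case a sampler also returns a point of $K(P\setminus\mathcal F)$, and hence a satisfying assignment, with probability at least $\frac12-2^{2-4d}$. Either algorithm would decide 3SAT in time $2^{o(m)}$. ∎

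It remains to build wells. The main obstacle is that $f_i$ may have a linear part far larger than its deviation. We cancel these linear parts against one another.

**Lemma 5.** *Let $L_i$, $i\in G$, be odd, polynomially Lipschitz, efficiently computable functions on $[-1,1]$. In polynomial time one can find rationals $v_i\in[-1,1]$, all but at most one equal to $\pm1$, with $|\sum_iL_i(v_i)|\le1$.*

*Proof.* Let $i^*$ maximize $|L_i(1)|$. Choose the signs $v_i$ for $i\neq i^*$ one at a time, each term opposing the running sum. The sum never exceeds $|L_{i^*}(1)|$ in absolute value. By continuity some $v_{i^*}\in[-1,1]$ cancels it, and bisection cancels it to within 1. ∎

### 3.1 Arbitrary Product Distributions

**Theorem 1.** *For every prior satisfying the standing assumptions, the following hold for both SAMPLE and INTEGRATION.*

*(a) Once $B/\log n$ exceeds a constant, $2^{\Omega(B/\log n)}$ membership queries are needed. The constants depend only on the exponent in $\alpha\le n^{O(1)}$.*

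*(b) If $B=\omega(\log^2n)$ and randomized ETH holds, there is no polynomial-time algorithm for explicit polytopes.*

*Proof.* A *gap* of $f_i$ is the closure of a component of $\{\psi_i>0\}$. On a gap $g_i$ is affine, and $\psi_i$ vanishes at both endpoints.

Ignore coordinates with $\beta_i=0$. Let $z_i$ maximize $\psi_i$, and let $r_i$ be its distance to the nearer endpoint of its gap. For $v\in[-1,1]$, write

$$f_i(z_i+r_iv)-f_i(z_i)=E_i(v)+L_i(v)$$

with $E_i$ even and $L_i$ odd. Then

$$E_i(v)=\beta_i-\frac{\psi_i(z_i+r_iv)+\psi_i(z_i-r_iv)}2\ge0,\qquad E_i(\pm1)\ge\frac{\beta_i}2.\tag{4}$$

Give coordinate $i$ the weight $\min(\beta_i,\log n)$. For a large constant $C$, greedily form disjoint groups of weight between $C\log n$ and $(C+1)\log n$. This produces at least $B/((C+1)\log n)-1$ groups.

In each group apply Lemma 5 and set $x_i(t)=z_i+r_iv_it$. The exceptional coordinate has weight at most $\log n$, so (4) gives

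$$H(\pm1)-H(0)\ge\frac{C-1}2\log n-1\ge A\log(n\alpha)+3,$$

provided $C$ is large enough.

Take $p=0$ and $\delta=1/(n\alpha)$. Since $H$ is $n\alpha$-Lipschitz,

$$\mu[-\delta,\delta]\le2\delta e^{H(0)+1},\qquad\mu[0,1]\ge\delta e^{H(1)-1},\qquad\mu[-1,0]\ge\delta e^{H(-1)-1}.$$

Hence (2) holds for every group, and Proposition 1 applies. ∎

### 3.2 Distributions with Small Mean Deviation

We now show that the loss of $\log n$ in Theorem 1 is unavoidable.

**Theorem 2.** *For every prior satisfying the standing assumptions and every convex body, SAMPLE and INTEGRATION can be solved in time $e^{4\eta}$ times a polynomial in the input size and $1/\epsilon$.*

**Main idea.** Put $\Psi(x)=\sum_i\psi_i(x_i)$. Let $\nu$ be the log-concave distribution on $K$ with density proportional to $\exp\sum_ig_i(x_i)$. Rejection sampling from $\nu$ accepts with probability $\mathbf E_\nu e^{-\Psi}$, which can be almost as small as $e^{-\beta}$. Importance sampling depends only on the *relative* variance of $e^{-\Psi}$, and we bound this in terms of $\eta$.

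We use two known results.

**Fact 1** ([13]). *Let $g$ be concave, polynomially Lipschitz and efficiently computable on the cube. The density proportional to $e^g$ on $K$ can be sampled within total variation distance $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The integral $\int_Ke^g$ can be estimated within a factor $1+\epsilon$, with high probability, in time polynomial in the input size and $1/\epsilon$.*

**Fact 2** (displacement convexity; [14], [2, Section 9.4]). *Let $\nu$ be a log-concave distribution with a density on a convex body, and suppose that $\mathrm{KL}(\rho\|\nu)<\infty$. There is a coupling of $X\sim\nu$ and $Y\sim\rho$ such that the law $\rho_t$ of $(1-t)X+tY$ satisfies $\mathrm{KL}(\rho_t\|\nu)\le t\,\mathrm{KL}(\rho\|\nu)$ for all $t\in[0,1]$.*

The definition of mean deviation involves both endpoints of an interval. The key observation is that, after subtracting the majorant, either endpoint suffices.

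**Lemma 6.** *Let $f$ be continuous on a compact interval, with mean deviation at most $w$. Let $\psi=g-f$, where $g$ is the least concave majorant of $f$. Then for all $y,z$ in the interval,*

$$\int_0^1\psi\big(y+t(z-y)\big)\,dt\le\psi(y)+2w.\tag{5}$$

*Proof.* By symmetry assume $y<z$. Suppose first that both points lie in one gap $[a,b]$. Since $g$ is affine there, for $y<x\le b$ we have

$$\int_y^x\psi\le(x-y)\left(\frac{\psi(y)+\psi(x)}2+w\right).$$

Let $U(x)=\int_y^x(\psi(s)-\psi(y)-2w)\,ds$. The inequality above says that

$$U(x)\le\tfrac12(x-y)\,U'(x).$$

Hence $U(x)/(x-y)^2$ is nondecreasing on $(y,b]$. Since $\psi(b)=0$, we have $U'(b)\le0$, and the same inequality gives $U(b)\le0$. Therefore $U(z)\le0$, which is (5).

In general, intersect $[y,z]$ with each gap. The left endpoint of each intersection is either $y$ or a zero of $\psi$. So the average of $\psi$ on each intersection is at most $\psi(y)+2w$. Outside the gaps $\psi$ vanishes. ∎

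**Lemma 7.** $\mathbf E_\nu e^{-2\Psi}\le e^{4\eta}\,(\mathbf E_\nu e^{-\Psi})^2$.

*Proof.* Let $\rho$ be proportional to $e^{-2\Psi}\nu$. Then

$$\log\mathbf E_\nu e^{-2\Psi}=-2\,\mathbf E_\rho\Psi-\mathrm{KL}(\rho\|\nu).$$

Take $X$, $Y$ and $\rho_t$ from Fact 2. Summing Lemma 6 over the coordinates gives

$$\int_0^1\Psi((1-t)X+tY)\,dt\le\Psi(Y)+2\eta.$$

By Jensen's inequality, $\log\mathbf E_\nu e^{-\Psi}\ge-\mathbf E_{\rho_t}\Psi-\mathrm{KL}(\rho_t\|\nu)$ for each $t$. Averaging over $t\in[0,1]$ yields

$$\log\mathbf E_\nu e^{-\Psi}\ge-\mathbf E_\rho\Psi-2\eta-\tfrac12\mathrm{KL}(\rho\|\nu)=\tfrac12\log\mathbf E_\nu e^{-2\Psi}-2\eta.\qquad∎$$

*Proof of Theorem 2.* The rest is standard importance sampling (see [1]). Pass to tables with $\xi$ a small constant multiple of $\epsilon/n$. The majorants are then explicit, and a grid search determines $\eta$ to within 1.

Let $V=e^{-\Psi}/\mathbf E_\nu e^{-\Psi}$, which is the density of the target with respect to $\nu$. By Lemma 7, $\mathbf E_\nu V^2\le e^{4\eta}$. Draw $N=\Theta(e^{4\eta}/\epsilon^2)$ independent points from $\nu$. By Fact 1, we can make their joint sampling error a small multiple of $\epsilon$.

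For INTEGRATION, multiply the empirical mean of $e^{-\Psi}$ by an estimate of $\int_K\exp\sum_ig_i$. Chebyshev's inequality gives the required accuracy.

For SAMPLE, return one of the $N$ points, chosen with probability proportional to $e^{-\Psi}$. For exact samples, the density of the output with respect to $\nu$ is

$$\mathbf E\,\frac{NV(x)}{V(x)+V(X_2)+\dots+V(X_N)}\ge\frac{NV(x)}{V(x)+N-1}\ge V(x)-\frac{V(x)^2}N.$$

The first inequality is Jensen's. The total variation error is therefore at most $e^{4\eta}/N$. ∎

**Corollary 1.** *Let $D=D(n)\le n$ be an efficiently computable positive integer, and let*

$$f_i(x)=\frac Dn\log\Big(\big|x-\tfrac12\big|+\frac1n\Big)\qquad\text{for all }i.$$

*Then $B=\beta=D\log(1+n/2)$, and both problems can be solved in time $e^{8D}$ times a polynomial. Thus the exponent $B/\log n$ in Theorem 1 is optimal. Taking $D=\Theta(\log n)$ shows that the threshold $\log^2n$ is optimal too.*

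*Proof.* The majorant is the constant $f_i(0)$, which gives the value of $\beta$. Also $\beta_i\le\log n$, so $B=\beta$.

Let $X$ be uniform on $[a,b]$, and let $R=\max(|a-\frac12|,|b-\frac12|)$. Then $\Pr[|X-\frac12|\le uR]\le2u$ for $0\le u\le1$. Hence

$$\max_{[a,b]}f_i-\mathbf Ef_i(X)\le\frac Dn\,\mathbf E\log\frac R{|X-\frac12|}\le\frac Dn(1+\log2).$$

So $\eta\le2D$, and Theorem 2 applies. ∎

### 3.3 Piecewise Log-Concave Distributions

When the number of pieces is bounded, the mean deviations determine the complexity of each prior.

**Theorem 3.** *Fix $k$. For every prior with $k$ pieces satisfying the standing assumptions, the following hold for both SAMPLE and INTEGRATION. The constants in the exponents depend only on $k$.*

*(a) There is an algorithm running in time $2^{O(\kappa)}$ times a polynomial in the input size and $1/\epsilon$.*

*(b) Once $\kappa$ exceeds a constant depending on $k$, $2^{\Omega(\kappa)}$ membership queries are needed.*

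*(c) If $\kappa=\omega(\log n)$ and randomized ETH holds, there is no polynomial-time algorithm for explicit polytopes.*

**Proof outline.** Theorem 1 loses $\log n$ because its wells may be polynomially narrow. Here we build wells of constant width. We first find, for each marginal, one scale at which a constant fraction of its mean deviation is visible. We then align these scales within a group.

**Some notation.** For a function $u$ on $[-1,1]$, let $\langle u\rangle_-$, $\langle u\rangle_0$ and $\langle u\rangle_+$ be its averages on the left, middle and right thirds. Put

$$\Delta u=\langle u\rangle_0-\tfrac12\big(\langle u\rangle_-+\langle u\rangle_+\big),\qquad\theta=\frac1{216k}.$$

**Lemma 8.** *Let $f$ be a table with $k$ pieces and mean deviation at least $w$, where $w\ge1/n$ is rational. In polynomial time one can find $[z-r,z+r]\subseteq[0,1]$ such that $f(z+rt)$ is an affine function of $t\in[-1,1]$ minus a continuous function $\varphi(t)$ with these properties:*

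- *$\varphi$ is convex on each of at most $k$ intervals covering $[-1,1]$;*
- *$\varphi$ satisfies (5);*
- *$\Delta\varphi\ge\theta w$.*

*Proof.* Call the expression inside the supremum defining mean deviation the *defect* of $[a,b]$. Take a uniform grid of mesh at most $w/(16\alpha)$. Moving each endpoint by at most one mesh changes the defect by at most $w/8$.

Choose a shortest grid interval with defect at least $w/2$. Each of its subintervals is within one mesh of a strictly shorter, possibly degenerate, grid interval. So the restriction of $f$ to the chosen interval has mean deviation at most $w$.

Let $\psi$ be the majorant of this restriction minus $f$. It satisfies (5) by Lemma 6. Its average is at least $w/2$, because the majorant lies above the chord. Choose a gap on which the average is at least $w/2$, and rescale this gap to $[0,1]$. Now $\psi(0)=\psi(1)=0$, the function $f+\psi$ is affine, and $\psi$ has at most $k$ convex pieces.

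Cut $(0,1)$ at the points $2^{-s}$ and $1-2^{-s}$ for $s\ge1$. List the resulting intervals in order as $I_j$, $j\in\mathbb Z$. Let $y_j$ be the midpoint of $I_j$, and let $a_j$ be the average of $\psi$ on $I_j$. Let $\phi$ be the piecewise linear function through the points $(y_j,a_j)$. It extends continuously to $[0,1]$, vanishes at both ends, and has maximum at least $w/2$.

Let $e_j$ be the height of $(y_j,a_j)$ above the line through its two neighbors. If $\psi$ is convex on $I_{j-1}\cup I_j\cup I_{j+1}$, then $e_j\le0$. Indeed, subtracting the chord of $\psi$ over $I_j$ leaves $e_j$ unchanged, and makes $\psi$ nonpositive on $I_j$ and nonnegative on the two neighbors. Hence $e_j>0$ for at most $3k$ indices, and these can be located from the endpoints of the pieces.

For each such index, subtract from $\phi$ the tent function that vanishes at 0 and 1 and has the same drop in slope at $y_j$. The height of this tent is

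$$y_j(1-y_j)\left(\frac1{y_j-y_{j-1}}+\frac1{y_{j+1}-y_j}\right)e_j\le4e_j.$$

What remains of $\phi$ is convex and vanishes at both ends, so it is nonpositive. Thus $w/2\le4\sum_j\max(e_j,0)$, and some $e_j\ge w/(24k)$.

Up to reflection, the lengths of $I_{j-1},I_j,I_{j+1}$ are in ratio $1:2:4$ or $1:2:2$. Divide their union into seven or five equal cells, so that $I_j$ consists of two cells. Let $b_1,b_2,\dots$ be the averages of $\psi$ on the cells, and put

$$\chi=\max\Big(0,\ \max_s\big(b_s-\tfrac12(b_{s-1}+b_{s+1})\big)\Big).$$

The sequence $b_s+\chi(s-4)^2$ is convex. By the same chord argument, the value of $e_j$ computed from this sequence is nonpositive. The added terms lie in $[0,9\chi]$, so $e_j\le9\chi$. Hence $\chi\ge\theta w$, and the three cells attaining $\chi$ form the required interval. ∎

*Proof of Theorem 3(b) and (c).* By grid search, compute rationals $w_i\le\min(\eta_i,1)$ within $1/n$ of this bound. Discard the coordinates with $w_i<1/n$. The remaining weights sum to at least $\kappa-2$. Apply Lemma 8 to obtain $z_i$, $r_i$ and $\varphi_i$.

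We show that every group of total weight $W\ge W_0$ carries a well, for a constant $W_0=W_0(k)\ge1$. Greedy grouping then gives $\kappa/(W_0+1)-O(1)$ wells, and Proposition 1 finishes the proof.

*Step 1: a dip on average.* Apply Lemma 5 to the odd functions

$$L_i(v)=\langle f_i(z_i+r_ivt)\rangle_+-\langle f_i(z_i+r_ivt)\rangle_-,$$

where the averages are over $t$. Set $x_i(t)=z_i+r_iv_it$. Then $|\langle H\rangle_+-\langle H\rangle_-|\le1$. Up to an additive constant,

$$H(t)=\lambda t-\sum_iu_i(t),\qquad u_i(t)=\varphi_i(v_it)-\min_{|s|\le1}\varphi_i(v_is).$$

Each $u_i$ is nonnegative, has a zero, and satisfies (5) with $w=w_i$. Applying (5) on both sides of the zero gives $\int_{-1}^1u_i\le4w_i$. So the three averages of $u_i$ sum to at most $6w_i$. It follows that $\frac43|\lambda|\le1+6W$, and hence $|\lambda|\le6W$.

We have $\Delta u_i\ge\theta w_i$ when $v_i=\pm1$, and $\Delta u_i\ge-3$ for the exceptional index. Thus $-\Delta H\ge\theta(W-1)-3$, which gives

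$$\min\big(\langle H\rangle_-,\langle H\rangle_+\big)\ge\langle H\rangle_0+\theta W-4.\tag{6}$$

*Step 2: a dip on a whole interval.* Put $T=48/\theta$ and

$$\hat H(t)=\lambda t-\sum_i\min(u_i(t),Tw_i)\ge H(t).$$

By Markov's inequality, the set $\{u_i>Tw_i\}$ has length at most $4/T$. Each of its components has an endpoint where $u_i=Tw_i$. By (5), the average of $u_i-Tw_i$ on each component is at most $2w_i$. Therefore $\int(\hat H-H)\le8W/T$, and

$$\langle\hat H\rangle_0\le\langle H\rangle_0+\theta W/4.$$

On each convex piece of $u_i$, the function $\min(u_i,Tw_i)$ has total variation at most $2Tw_i$. So $\hat H$ has total variation at most $(12+2kT)W$.

Divide the middle third into $N=\lceil4(12+2kT)/\theta\rceil$ equal cells. The mean over the cells of the maximum of $\hat H$ is at most $\langle\hat H\rangle_0+\theta W/4$. Hence there is a cell $[p-\delta,p+\delta]$, with $\delta=1/(3N)$, on which

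$$H\le\langle H\rangle_0+\theta W/2.\tag{7}$$

We find this cell by examining all $N$ of them.

*Step 3: the well.* By Jensen's inequality, the outer thirds have masses at least $\frac23e^{\langle H\rangle_-}$ and $\frac23e^{\langle H\rangle_+}$. By (6) and (7), each is at least $e^{\theta W/2-4}\mu[p-\delta,p+\delta]$. So (2) holds with $W_0=\frac2\theta(A\log(3N)+4)$. ∎

*Proof of Theorem 3(a).* Estimate each $\eta_i$ to within $1/2$, and call $i$ *heavy* if the estimate is at least $3/2$. There are at most $\kappa$ heavy coordinates, and the mean deviations of the others sum to at most $2\kappa$. Choosing a piece for each heavy coordinate divides the cube into at most $k^\kappa$ boxes. On each box the total mean deviation is at most $2\kappa$.

To apply Theorem 2 to a box, we need a ball inside its intersection with $K$. Let $r$ be the radius of a known ball in $K$; for an explicit polytope, linear programming supplies one. The smallest slack in the inequalities of the box is a concave function. Maximize it over $K$ to accuracy $h$ by the ellipsoid method [9].

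If the point found has slack at least $h$, move it a fraction $h/4$ of the way toward the center of the known ball. This gives a ball of radius $hr/4$ in the intersection. Otherwise the intersection has volume at most $4nh$, and we discard the box.

We have $\mathrm{vol}(K)\ge(r/n)^n$, and $F$ varies by a factor of at most $e^{n\alpha}$. So a choice of $h$ with polynomial bit length makes the total discarded mass at most an $\epsilon/10$ fraction of $\int_KF$.

Estimate the integral on each remaining box by Theorem 2, taking medians to reduce the failure probability. For INTEGRATION, add the estimates. For SAMPLE, choose a box in proportion to its estimate and sample within it. The total time is $k^\kappa e^{8\kappa}$ times a polynomial. ∎

**Corollary 2.** *Let $D=D(n)\le n$ be an efficiently computable integer with $D=\omega(\log n)$. The i.i.d. prior with $f_i(x)=\frac Dn|2x-1|$ has $\beta=D$. Under randomized ETH, neither problem has a polynomial-time algorithm for this prior on explicit polytopes, and the hard instances are constructed deterministically.*

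*Proof.* The prior has two pieces, $\beta_i=D/n$ and $\eta_i\ge D/(2n)$. So $\kappa\ge D/2$, and Theorem 3(c) applies. ∎

## 4 Conclusions and Open Problems

For i.i.d. priors satisfying our standing assumptions, the deviation from log-concavity has two thresholds. Every prior with deviation $O(\log n)$ is easy, and every prior with deviation $\omega(\log^2n)$ is hard, in the oracle model or under randomized ETH. Corollaries 1 and 2 show that neither threshold can be moved, even for marginals with two pieces. Between the thresholds the answer depends on the shape of the marginals, and Theorem 3 determines it when the number of pieces is bounded.

We do not have such a characterization for marginals with unboundedly many pieces. We also do not know whether Theorem 2 extends to correlated priors with small mean deviation on every segment, or whether its dependence on $1/\epsilon$ can be made polylogarithmic.
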